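# Worst-Case Inputs of Monotone Edge-wise Funnel Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Edge-wise funnel coupling synchronizes heterogeneous agents with bounded inputs, but the known results give no value for the bound. We determine the worst case for undirected networks with odd, nondecreasing coupling functions. If the drifts of neighbors differ by at most $\delta$ and the funnel boundaries have slope at most $\theta$, then no input of an $N$-agent network ever exceeds the largest initial input by more than $(N-1)(\delta+\theta)/2$. This constant is optimal, as is an accompanying bound on the coupling term of each edge. For the standard coupling function $s/(1-|s|)$ we obtain a bound for each individual graph. Up to a logarithmic factor, it is governed by the diameter when the edges share one funnel, and by the longest path when they have individual funnels of comparable width. For a constant common funnel, the worst-case amplification of the spread of time-varying drifts is of order $\log N$. Adding a bounded monotone term to each coupling function can raise this amplification to order at least $\sqrt N$.**

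## I. Introduction

Edge-wise funnel coupling [1], [3], [4] places a funnel controller [2] on every edge of a network. The gain of an edge tends to infinity as the disagreement across it approaches a prescribed boundary, so no gain has to be tuned with global information. Lee, Berger, Trenn, and Shim [1] used this law for distributed optimization and proved that the gains stay bounded even when the funnel shrinks to zero. In a simulation with five agents, they also observed inputs comparable to those of linear coupling.

We ask how large the inputs can become in general. Boundedness is established in [1, Thm. 4] and [4, Thm. 2], and for node-wise coupling in [5, Thm. 3], by arguments that proceed by contradiction and state no bound. Explicit input bounds are available for a single plant [6], but we know of no counterpart for edge-wise funnel coupling on a general graph. The difficulty is that the gains of different edges may differ by arbitrarily large, time-varying factors. A stretched edge can then transfer its tension to a much stiffer one, and such transfers might accumulate.

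For undirected graphs and odd, nondecreasing coupling functions, we give three answers.

1) The vector of inputs never leaves an explicit permutahedron. The resulting bounds are optimal: starting from consensus, no transient on any graph is worse than the limiting steady state of a uniformly stretched path (Theorem 2 and Proposition 3).
2) For the coupling function of [1], the input is controlled, up to a logarithmic factor, by the diameter if the funnel is common, and by the longest path if the funnels are individual and of comparable width (Theorem 4). Neither graph parameter nor the logarithm can be removed (Propositions 6 and 7).
3) Monotonicity does not suffice for the second result. With other coupling functions, a bounded time-varying drift can build up an input of order $\sqrt N$ inside a constant funnel (Theorem 8).

The first result uses sums of the largest entries of a vector. These are familiar from consensus theory [7], although here they are applied to the inputs rather than the states. Invariant permutahedra also occur in chip-firing [8]. The second result is related to maximal regularity of parabolic equations; see [9] for logarithmic factors in maximum-norm estimates and [10] for quantitative estimates, both in the linear case. Our proof draws on the energy method for convex gradient flows [11], on testing with monotone functions of a difference [12], and on truncated quadratic functions of the kind used for martingale inequalities following [13].

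Section II states the problem, and Sections III–V treat the three results in turn. Section VI applies the first one to distributed optimization, and Section VII concludes.

*Notation:* We write $\mathcal N:=\{1,\dots,N\}$ with $N\ge2$, and $r_+:=\max\{r,0\}$. For $u\in\mathbb R^N$ and $S\subseteq\mathcal N$, let $u(S):=\sum_{i\in S}u_i$. The sum of the $k$ largest entries of $u$ is $\Sigma_k(u)$, with $\Sigma_0(u):=0$. The neighbors of node $i$ form the set $\mathcal N_i$, and a sum over $\{i,j\}$ counts each edge once. The diameter of the graph is $D$, and $L$ is the number of edges of a longest simple path. The Euclidean norm is $\|\cdot\|$. Constants denoted by $C$ or implied by $O(\cdot)$ are absolute.

## II. Problem Setting and Preliminaries

Consider the agents

$$\dot x_i=g_i(t)+u_i\in\mathbb R,\qquad i\in\mathcal N, \tag{1}$$

with the edge-wise funnel coupling

$$u_i=\sum_{j\in\mathcal N_i}w_{ij},\qquad w_{ij}=\mu_{ij}(\eta_{ij}),\qquad \eta_{ij}=\frac{x_j-x_i}{\psi_{ij}(t)}. \tag{2}$$

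Solutions are understood in the sense of Carathéodory, and initial states always satisfy $|\eta_{ij}(0)|<1$ on every edge.

**Assumption 1:** The graph is connected and undirected. //

**Assumption 2:** Each funnel boundary $\psi_{ij}=\psi_{ji}:\mathbb R_{\ge0}\to\mathbb R_{>0}$ is Lipschitz with constant $\theta\ge0$. Each coupling function $\mu_{ij}=\mu_{ji}:(-1,1)\to\mathbb R$ is continuously differentiable, odd, nondecreasing, and unbounded. //

**Assumption 3:** The drifts $g_i$ are measurable and locally bounded. There are $\delta,\Delta>0$ such that, for all $t\geq0$, we have $|g_i(t)-g_j(t)|\le\delta$ for neighbors $i,j$, and $|g_i(t)-g_j(t)|\le\Delta$ for all $i,j$. //

The law in [1] has a common funnel $\psi_{ij}=\psi$ and the *standard* coupling function

$$\mu_0(s):=\frac{s}{1-|s|}.$$

Individual funnels and coupling functions are considered in [4], where monotonicity is not required.

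**Remark 1:** The couplings of [1], [4] act on each coordinate separately. Every coordinate of a solution therefore satisfies (1)–(2), with $g_i(t)$ the agent's vector field evaluated along that solution. Hence our upper bounds cover vector-valued agents with state-dependent drift. Since the data can be modified after any time $T$, the bounds hold on $[0,T]$ whenever the assumptions do. //

Since $w_{ij}=-w_{ji}$, we have

$$u(S)=\sum_{i\in S}\ \sum_{j\in\mathcal N_i\setminus S}w_{ij},\qquad u(\mathcal N)=0. \tag{3}$$

Suppose that $x_j>x_i$ on an edge, and let $S=\{l:x_l\le x_i\}$. Then all terms of the sum in (3) are nonnegative, and $w_{ij}$ is one of them. Thus, on every edge,

$$|w_{ij}|\le\max_k\Sigma_k(u)=\tfrac12\|u\|_1. \tag{4}$$

Finally, differentiating (2) gives, almost everywhere,

$$\dot w_{ij}=\frac{\mu_{ij}'(\eta_{ij})}{\psi_{ij}}\Big(u_j-u_i+g_j-g_i-\dot\psi_{ij}\eta_{ij}\Big). \tag{5}$$

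## III. The Worst Case over All Networks

We have no control over the size of the first factor in (5), but it is nonnegative. So once the inputs of two neighbors differ by more than $\delta+\theta$, the edge between them cannot drive these inputs further apart. This observation is enough for an optimal bound.

**Theorem 2:** Let Assumptions 1, 2, and 3 hold. Then the solution of (1)–(2) exists and stays inside the funnels for all $t\ge0$, and

$$\Sigma_k(u(t))\le\Sigma_k(u(0))+\frac{\delta+\theta}{2}\,k(N-k),\qquad k=0,\dots,N. \tag{6}$$

In particular, for all $t\ge0$ and all edges,

$$\|u(t)\|_\infty\le\|u(0)\|_\infty+\frac{\delta+\theta}{2}(N-1), \tag{7}$$

$$|w_{ij}(t)|\le\frac12\|u(0)\|_1+\frac{\delta+\theta}{2}\Big\lfloor\frac{N^2}{4}\Big\rfloor. \tag{8}$$

//

*Proof:* Consider the maximal solution inside the funnels. Fix $c>\delta+\theta$ and set

$$\phi(k):=\Sigma_k(u(0))+\frac c2\,k(N-k).$$

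Then $\phi(0)=\phi(N)=0$. Since $k\mapsto\Sigma_k(u(0))$ is concave,

$$2\phi(k)-\phi(k-1)-\phi(k+1)\ge c,\qquad 0<k<N.$$

At $t=0$ we have $u(S)<\phi(|S|)$ for every nonempty proper subset $S$ of $\mathcal N$. Suppose that one of these inequalities fails for the first time at $t_1>0$, for a set $S$ of size $k$. At that time $u(S)=\phi(k)$, while $u(S')\le\phi(|S'|)$ for every $S'\subseteq\mathcal N$. Hence, for $i\in S$ and $j\notin S$,

$$\begin{aligned}
u_i&=u(S)-u(S\setminus\{i\})\ge\phi(k)-\phi(k-1),\\
u_j&=u(S\cup\{j\})-u(S)\le\phi(k+1)-\phi(k).
\end{aligned}$$

Thus $u_i-u_j\ge c$ at $t_1$, and $u_i-u_j>\delta+\theta$ near $t_1$ for all such pairs. By (3) and (5), $u(S)$ is nonincreasing near $t_1$. This contradicts $u(S)<\phi(k)$ before $t_1$. Letting $c\downarrow\delta+\theta$ proves (6) on the interval of existence.

Since $u(\mathcal N)=0$, the cases $k=1$ and $k=N-1$ give (7). Inequality (8) follows from (4) and (6). By (8) and Assumption 2, each $\eta_{ij}$ stays in a compact subset of $(-1,1)$. By (7), $x$ is bounded on bounded time intervals. The solution is therefore global. ■

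For a start from consensus, (6) says that $u(t)$ lies in the permutahedron whose vertices are the permutations of

$$\frac{\delta+\theta}{2}\,(N-1,\ N-3,\ \dots,\ 1-N).$$

This set does not depend on the graph, the widths of the funnels, or the coupling functions. The next result shows that none of its facets can be moved inward.

**Proposition 3:** Let $\delta,\kappa,\epsilon>0$ and $\theta\ge0$. Consider the path $1,2,\dots,N$ with $g_i=i\delta$, $\mu_{ij}=\kappa\mu_0$, and $x(0)=0$. There are a common funnel satisfying Assumption 2 and a time $T$ such that, for $0<k<N$,

$$\Sigma_k(u(T))\ge w_{k,k+1}(T)\ge\Big(\delta+\theta-\frac{2\kappa\theta}{(N-1)\delta}\Big)\frac{k(N-k)}2-\epsilon.$$

//

*Proof:* Take $\psi(t)=1-\theta t$ for as long as it is positive. The new time $\tau=\int_0^t ds/\psi(s)$ ranges over $[0,\infty)$. Write $\eta_k=\eta_{k,k+1}$, $w_k=\kappa\mu_0(\eta_k)$, and $w_0=w_N=0$. Then

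$$\frac{d\eta_k}{d\tau}=\delta+\theta\eta_k+w_{k-1}-2w_k+w_{k+1},\qquad \eta_k(0)=0.$$

The Jacobian of this autonomous system has nonnegative off-diagonal entries, and all derivatives are initially positive. Hence each $\eta_k$ is nondecreasing. By (8), the solution converges to an equilibrium in $[0,1)^{N-1}$, at which

$$2w_k-w_{k-1}-w_{k+1}=\delta+\theta\eta_k.$$

If the right-hand side is at least $c$ for all $k$, then $w_k-c\,k(N-k)/2$ is concave and vanishes at $k=0,N$, so it is nonnegative. Taking $c=\delta$ gives $w_k\ge(N-1)\delta/2$, and therefore

$$1-\eta_k=\frac{\kappa}{\kappa+w_k}\le\frac{2\kappa}{(N-1)\delta}.$$

We may thus take $c=\delta+\theta-2\kappa\theta/((N-1)\delta)$. Choose $T$ at which every $w_k$ is within $\epsilon$ of its limit, and continue $\psi$ after $T$ in any admissible way. Finally, $w_k=u_1+\dots+u_k\le\Sigma_k(u)$. ■

Letting $\kappa,\epsilon\to0$ shows that the constants in (6)–(8) are optimal for every $N$, $\delta$, and $\theta$. For the standard function ($\kappa=1$), the supremum of the input falls short of (7) by at most $\theta/\delta$, whatever $N$ is.

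## IV. Dependence on the Graph

In the example above, the graph is long and the total spread of the drifts is $(N-1)\delta$. For the standard coupling function, much smaller inputs suffice when neither is the case.

**Theorem 4:** Let Assumptions 1, 2, and 3 hold with $\mu_{ij}=\mu_0$. Suppose that at all times the ratio of any two funnel boundaries is at most $\rho$. Set $\ell:=D$ if all these ratios are constant in time, and $\ell:=L$ otherwise. Then

$$\sup_{t\ge0}\|u(t)\|_\infty\le2\|u(0)\|_\infty+12(\Delta+\theta\ell)\big(15+\ln(\rho N^6)\big). \tag{9}$$

//

We first normalize the system. Let $\psi:=\max_{\{i,j\}}\psi_{ij}$, and pass to the states $x_i/\psi$, the funnels $\psi_{ij}/\psi$, and the time $\int_0^t ds/\psi(s)$, which tends to infinity. This leaves $\eta_{ij}$ and $u_i$ unchanged. The new drifts $g_i-\dot\psi x_i/\psi$ differ by at most $\Delta+\theta D$. The new funnels have derivatives $\dot\psi_{ij}-\dot\psi\psi_{ij}/\psi$. We also subtract the integral of the first agent's new drift from every state. We may therefore assume that

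$$\frac1\rho\le\psi_{ij}\le1,\qquad|\dot\psi_{ij}|\le\vartheta,\qquad|g_i|\le G:=\Delta+\theta D, \tag{10}$$

where $\vartheta=0$ if the ratios are constant, and $\vartheta=2\theta$ otherwise. Define

$$K:=G+\vartheta L\le3(\Delta+\theta\ell),\qquad M:=\sup_{t\geq0}\|u(t)\|_\infty.$$

By Theorem 2, $M$ is finite. By (4), we have $|w_{ij}|\le NM$, that is,

$$|\eta_{ij}|\le\bar\eta:=\frac{NM}{1+NM}.$$

**Lemma 5:** In the normalized system, let $\lambda\ge3K$, $a_i(t):=|u_i(t)|-\lambda+K$, and $Z:=N^2\bar\eta^2/K$. Then, for $0\le s\le T$,

$$\int_s^T\sum_{i=1}^N(a_i)_+(a_i-3K)\,dt\le Z\sum_{i=1}^N\big(|u_i(s)|-\lambda\big)_+. \tag{11}$$

//

The lemma is proved in the Appendix. It implies that large inputs occupy an exponentially small fraction of time. On the other hand, (5) prevents a peak from being too short. Comparing these two facts proves the theorem.

*Proof of Theorem 4:* Let $M_0:=\|u(0)\|_\infty$. We may assume $M\ge M_0+5K$, since otherwise (9) is clear. Choose $T$ and $i_0$ with $|u_{i_0}(T)|\ge M-K$. Put $\alpha:=K/Z$ and

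$$F(\lambda):=\int_0^Te^{\alpha(t-T)}\sum_i\big(|u_i(t)|-\lambda+K\big)_+^2\,dt.$$

Let $\lambda\ge\lambda_0:=M_0+3K$. Integrate (11) in $s$ against the measure that has density $\alpha e^{\alpha(s-T)}$ on $[0,T]$ and an atom of mass $e^{-\alpha T}$ at $0$. This measure gives $[0,t]$ the mass $e^{\alpha(t-T)}$. The atom contributes nothing to the right-hand side, because $\lambda\ge M_0$. Using $\alpha Z=K$ and $(|u_i|-\lambda)_+\le(a_i)_+$, we obtain

$$F(\lambda)\le4K\int_0^Te^{\alpha(t-T)}\sum_i(a_i)_+\,dt=-2KF'(\lambda).$$

Since $F(\lambda_0)\le NM^2/\alpha$, it follows that

$$F(M-2K)\le\frac{NM^2}{\alpha}\exp\Big(-\frac{M-M_0-5K}{2K}\Big). \tag{12}$$

For a lower bound, (5) and (10) give

$$|\dot u_i|\le N\rho(1+NM)^2(2M+2G+\vartheta)\le4\rho NM(1+NM)^2=:\Lambda.$$

Let $t_*:=K/\Lambda$. Since $|u_{i_0}(T)|\ge M_0+4K$, we have $T\ge t_*$. Moreover, $|u_{i_0}|\ge M-2K$ on $[T-t_*,T]$, and

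$$\alpha t_*=\frac{K^3}{4\rho N^5M^3}\le1.$$

Hence $F(M-2K)\ge K^2t_*/e$. Together with (12), this yields

$$M\le M_0+5K+2K\ln(4e\rho N^6)+10K\ln(M/K).$$

Now use $2\ln(4e)\le5$ and $10\ln r\le r/2+20$ for $r>0$. We get

$$M\le2M_0+4K\big(15+\ln(\rho N^6)\big),$$

which implies (9). ■

The quantity $\Delta+\theta\ell$ cannot be avoided on any graph, even by a centralized controller.

**Proposition 6:** Let Assumption 1 hold, and let $\Delta,\theta>0$ and $\ell\in\{D,L\}$. There are admissible drifts and funnels, and an initial state with all $|\eta_{ij}(0)|\le1/2$, such that every input $u$ that keeps (1) inside the funnels satisfies

$$\sup_{t\geq0}\|u(t)\|_\infty\ge\frac{\Delta+\theta\ell}{6}.$$

For $\ell=D$ the funnel can be chosen common, and for $\ell=L$ one can take $\rho\le4N$. //

*Proof:* Let $\psi(t)=\max\{1-\theta t,1/4\}$. For $\ell=D$, choose nodes $p,q$ at distance $D$, use $\psi$ on all edges, and let $x_i(0)$ be half the distance from $p$ to $i$.

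For $\ell=L$, choose a longest path, with endpoints $p,q$. Give its nodes the initial states $0,\frac12,\dots,\frac L2$, and give all other nodes the initial state $0$. Use $\psi$ on the edges of the path and the constant funnel $N$ elsewhere.

In both cases, let $g_q=\Delta$ and $g_i=0$ for $i\ne q$. The difference $x_q-x_p$ must fall from $\ell/2$ to less than $\ell/4$ within time $3/(4\theta)$. So the mean of $u_p-u_q$ over this interval exceeds $\Delta+\theta\ell/3$. ■

For these initial states, the standard coupling has $\|u(0)\|_\infty$ at most the maximum degree. Thus, whenever $\Delta+\theta\ell$ is at least the maximum degree, (9) is attained up to a factor $O(\ln N)$ on every graph. On the complete graph, for example, $\ell$ changes from $1$ to $N-1$ when the edges may shrink their funnels independently.

The logarithm is needed as well.

**Proposition 7:** There is an absolute constant $c_0>0$ with the following property. For every $\Delta>0$ and all sufficiently large $N$, the path with $\mu_{ij}=\mu_0$, $\psi_{ij}\equiv1$, and $x(0)=0$ admits time-varying drifts with $|g_i|\le\Delta/2$ for which $\sup_t\|u(t)\|_\infty\ge c_0\Delta\ln N$. //

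*Proof:* We prescribe a Lipschitz curve $x$ starting at $0$, and set $g:=\dot x-u$ along it and $g:=0$ afterwards. It suffices to do this, for any $\gamma>0$, with $g_i=O(\gamma)$ and a final input of order $\gamma\ln N$. One then chooses $\gamma$ as a small multiple of $\Delta$.

Let $m=\lfloor(N-1)/4\rfloor$, and label the nodes by consecutive integers including $-2m,\dots,2m$. Let $\bar x$ be a state with

$$\bar w_{k,k+1}=\gamma\min\big\{m,\ (2m+\tfrac12-|k+\tfrac12|)_+\big\}.$$

Move from $0$ to $\bar x$ through states with edge terms $s\bar w$, $0\le s\le1$, so slowly that $|\dot x_k|\le\gamma$. During this phase $|u_k|\le\gamma$.

Next we add a version of the classical counterexample to maximum-norm regularity of the heat equation. Fix a smooth $\chi$ with $0\le\chi(s)\le s_+$ and $\chi(s)=s$ for $s\ge1$. For $k\in\mathbb R$ and $0\le\tau\le m^2$, set

$$P(k,\tau):=\chi\Big(\ln\frac{m^2}{1+k^2+\tau}\Big),\qquad X(k,\tau):=\Big(\frac{k^2}2-\tau\Big)P(k,\tau).$$

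Then $X=0$ if $|k|\ge m$ or $\tau=m^2$. With $R=1+k^2+\tau$, we have $|\partial_\tau P|+|\partial_k^2P|\le C/R$ and $|\partial_kP|\le C|k|/R$. Hence

$$-\partial_\tau X=P+O(1),\qquad\partial_k^2X=P+O(1),\qquad|\partial_kX|(1+P)\le Cm. \tag{13}$$

The last estimate uses $|k|(1+2\ln(m/|k|))^2\le Cm$ for $0<|k|\le m$. Note also that $P$ varies by $O(1)$ when $k$ varies by $1$.

Let $b=1+\gamma m$, let $\tau$ decrease from $m^2$ to $0$ at speed $b^2$, and put

$$x_k=\bar x_k+\epsilon\gamma b^{-2}X(k,\tau).$$

Write $Y_k=X(k+1,\tau)-X(k,\tau)$ and $\nu=\epsilon\gamma/b\le\epsilon/m$. By (13), we can fix an absolute constant $\epsilon>0$ with $\epsilon|Y_k|\le m/2$. For $-m-1\le k\le m$ we then have $0<\eta_{k,k+1}<1$ and $1-\eta_{k,k+1}=(1-\nu Y_k)/b$. Consequently, for $|k|\le m$,

$$u_k=\frac{\epsilon\gamma\,(Y_k-Y_{k-1})}{(1-\nu Y_k)(1-\nu Y_{k-1})}=\epsilon\gamma\big(P(k,\tau)+O(1)\big)=\dot x_k+O(\gamma),$$

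again by (13). All other agents are at rest with unchanged inputs. Thus $g_k=O(\gamma)$ throughout, and at the end $u_0=\epsilon\gamma(2\ln m+O(1))$. ■

## V. Dependence on the Coupling Function

Theorem 2 holds for all monotone coupling functions, and one might expect the same of Theorem 4. This is false. In the following construction, a pulse of velocity travels through increasingly strong couplings on ever shorter time scales. A bounded drift is enough to guide it while it grows.

**Theorem 8:** There is an absolute constant $c_1>0$ with the following property. Let $\Delta>0$, let $N$ be sufficiently large, and consider the complete graph with $\psi_{ij}\equiv1$ and $x(0)=0$. There are coupling functions satisfying Assumption 2 and $|\mu_{ij}-\mu_0|\le\Delta$, and time-varying drifts with $|g_i|\le\Delta/2$, such that

$$\sup_{t\ge0}\|u(t)\|_\infty\ge c_1\Delta\sqrt N.$$

//

*Proof:* As in Proposition 7, we prescribe $x$ so that $\dot x_i-u_i=O(\gamma)$, and finally take $\gamma\le\Delta$ to be a small multiple of $\Delta$.

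*Coupling functions.* Let $d$ be the largest integer with $2(d^2+d)+1\le N$. Label the nodes by consecutive integers including $-(d^2+d),\dots,d^2+d$. Define

$$A(r):=\Big(1-\frac{|r|}{d^2}\Big)_+,\qquad
\beta_{ij}:=\begin{cases}A\big(\frac{i+j}2\big),&0<|i-j|\le d,\\0,&\text{otherwise.}\end{cases}$$

This formula gives $\beta_{ij}=0$ if the integer $j$ is not a node, so the sums below may run over all integers. Since $A$ is $d^{-2}$-Lipschitz, any numbers $s_j\in[-1,1]$ satisfy

$$\Big|\sum_j\beta_{ij}s_j-A(i)\sum_{0<|j-i|\le d}s_j\Big|\le\frac{d(d+1)}{2d^2}\le1. \tag{14}$$

Fix a smooth, odd, nondecreasing function $h$ with $h=1$ on $[1,\infty)$. For a small $T>0$, set

$$\mu_{ij}(s):=\mu_0(s)+\gamma\beta_{ij}\,h(s/\epsilon),\qquad\epsilon:=\frac{\gamma Te^{-d^2}}{2N}.$$

The pulse centered at $\zeta\in[-d^2,0]$ is

$$\xi_i(\zeta):=2A(\zeta)\big(d-2|i-\zeta|\big)_+-\frac{|i-\zeta|}{N}.$$

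Our curve will satisfy $|x_i|\le\gamma T(2d+1)$. Choose $T$ so small that all such states lie inside the funnels and the terms $\mu_0$ contribute at most $\gamma$ to each $|u_i|$.

*First phase.* Move along the segment from $0$ to $-\gamma T\xi(-d^2)$ with $|\dot x_i|\le\gamma$. Note that $\xi_j(-d^2)=-|j+d^2|/N$. If $|i+d^2|\ge d$, this profile is affine on $[i-d,i+d]$, so the unweighted sum in (14) with $s_j=h((x_j-x_i)/\epsilon)$ vanishes by oddness. Otherwise $A(i)\le1/d$. In both cases (14) gives $u_i=O(\gamma)$.

*Second phase.* Restart the clock. For $0\le t\le T(1-e^{-d^2})$, let

$$x(t):=-\gamma(T-t)\,\xi(\zeta(t)),\qquad\zeta(t):=-d^2+\ln\frac T{T-t}.$$

Since $|\xi_i'|\le7$ almost everywhere,

$$\dot x_i=\gamma(\xi_i-\xi_i')=\gamma\xi_i+O(\gamma). \tag{15}$$

The value $\xi_i$ is a decreasing function of $|i-\zeta|$ with slope at most $-1/N$. For fixed $i$,

$$\big||j-\zeta|-|i-\zeta|\big|=\min\{|j-i|,\ |j+i-2\zeta|\}\ge\tfrac12$$

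holds for all $j\ne i$ with at most one exception. Apart from this exception, the choice of $\epsilon$ gives

$$h\big((x_j-x_i)/\epsilon\big)=\operatorname{sign}\big(|j-\zeta|-|i-\zeta|\big).$$

The sum of these signs over $0<|j-i|\le d$ equals

$$d+\sum_{r=1}^d\operatorname{sign}\big(r-2|i-\zeta|\big)=2\big(d-2|i-\zeta|\big)_++O(1).$$

Also, $2|A(i)-A(\zeta)|\,(d-2|i-\zeta|)_+\le1$. Hence (14) yields $u_i=\gamma\xi_i+O(\gamma)$, and (15) gives $\dot x_i-u_i=O(\gamma)$.

At the final time we have $\zeta=0$, so $u_0=\gamma(2d+O(1))$. Since $d\sim\sqrt{N/2}$, the claim follows. ■

**Remark 9:** Consider a constant common funnel and a start from consensus. By Theorem 4 and Proposition 7, the worst case of $\sup_t\|u(t)\|_\infty/\Delta$ over all graphs and drifts is of order $\ln N$ for the standard coupling function. Over all coupling functions in Assumption 2, it lies between $c_1\sqrt N$ and $(N-1)/2$, and we have not determined its exact order. The drifts in Proposition 7 and Theorem 8 depend on time. We do not claim that they arise from fixed cost functions. //

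## VI. Example: Distributed Optimization

Consider the optimizer of [1]. Here $x_i\in\mathbb R^n$, the drift is $-\nabla f_i(x_i)$, and $\mu_0$ acts on each coordinate with a common funnel $\psi$. Suppose that the gradients are $L_f$-Lipschitz, that $\sum_if_i$ is convex with a minimizer $x^*$, and that $\psi$ is bounded and integrable.

The average $x_{\rm avg}$ satisfies $\|x_i-x_{\rm avg}\|\le\sqrt nD\psi$. The inputs cancel in its dynamics, so convexity gives $\frac d{dt}\|x_{\rm avg}-x^*\|\le L_f\sqrt nD\psi$. Therefore

$$\|x_i(t)-x^*\|\le R:=\|x_{\rm avg}(0)-x^*\|+\sqrt nD\Big(\sup\psi+L_f\int_0^\infty\psi\,dt\Big).$$

Theorem 2 thus applies to every coordinate, with

$$\delta=\max_{\{i,j\}}\|\nabla f_i(x^*)-\nabla f_j(x^*)\|_\infty+2L_fR.$$

Let $W$ be the largest right-hand side of (8) over the coordinates. Then

$$\frac{\|x_j(t)-x_i(t)\|_\infty}{\psi(t)}\le1-\frac1{1+W}$$

on all edges and at all times. This is an explicit value for the margin whose existence is proved in [1, Thm. 4].

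For the least-squares example in [1, Sec. IV], one can estimate $\delta$ directly. The graph is a path with five nodes, $\psi(t)=e^{-0.8t}$, $x(0)=(0,0.1,-0.1,0.2,-0.2)$, and

$$g=(1-x_1,\ 10-x_2,\ 40-4x_3,\ 36-4x_4,\ 100-x_5).$$

Here $|x_i-x_{\rm avg}|\le2$ and

$$5\dot x_{\rm avg}=11(17-x_{\rm avg})-3(x_3+x_4-2x_{\rm avg}).$$

It follows that $-2\le x_i\le21$, so $\delta=128$ is admissible. With $\theta=0.8$ and $\|u(0)\|_1<3$, (8) gives $W<388$. The margin is therefore at least $1/389$ throughout the transient. The limit $\eta_{45}\to83/84$ reported in [1] shows that it is at most $1/84$, so the bound loses less than a factor of five.

## VII. Conclusion

The inputs of monotone edge-wise funnel coupling on an undirected graph remain in a permutahedron determined by the initial inputs, the heterogeneity of neighbors, and the slope of the funnels. This gives optimal worst-case bounds on the inputs and on the edge terms. For the standard coupling function and funnels of comparable width, the bound can be refined in terms of the diameter or the longest path, at the price of a logarithmic factor that is in general necessary. The refinement fails for general monotone coupling functions. Their exact worst-case amplification in a constant funnel (Remark 9) remains open.

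## Appendix: Proof of Lemma 5

We compare the energy of $x$ with that of an auxiliary curve $y$, which follows $x$ backward in time at a limited speed.

*Step 1: Displacement of an agent.* We claim that, for $t\ge s$,

$$|x_i(t)-x_i(s)|\le3K(t-s)+Z. \tag{16}$$

Let $\operatorname{dist}_t$ be the shortest-path metric with edge lengths $\psi_{ij}(t)$, and define

$$\hat x_i(t):=\min_j\big\{x_j(s)+\bar\eta\operatorname{dist}_t(i,j)\big\}.$$

Then $\hat x(s)=x(s)$ and $|\hat x_j-\hat x_i|\le\bar\eta\psi_{ij}$ on every edge. Moreover, $\hat x_i$ is $\vartheta L$-Lipschitz, because it is a minimum over simple paths of $\vartheta L$-Lipschitz functions.

Put $p_i:=\big(x_i-\hat x_i-K(t-s)\big)_+$. Since $K=G+\vartheta L$,

$$\frac12\frac d{dt}\|p\|^2\le\sum_ip_iu_i=\sum_{\{i,j\}}w_{ij}(p_i-p_j).$$

Orient each edge so that $\eta_{ij}\ge0$. Then $p_i-p_j\le\psi_{ij}(\bar\eta-\eta_{ij})\le\bar\eta-\eta_{ij}$, and hence

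$$w_{ij}(p_i-p_j)\le\eta_{ij}\,\frac{\bar\eta-\eta_{ij}}{1-\eta_{ij}}\le\bar\eta^2.$$

It follows that $\|p(t)\|^2\le N^2\bar\eta^2(t-s)$. Therefore

$$x_i(t)-x_i(s)\le2K(t-s)+N\bar\eta\sqrt{t-s}\le3K(t-s)+Z.$$

The same argument applied to $-x$ completes the proof of (16).

*Step 2: The auxiliary curve.* For $z\in\mathbb R^N$, let $\mathcal B(z)$ be the set of all $q\in\mathbb R^N$ such that

- $|q_i|\le\lambda+\vartheta L$ for all $i$;
- $q_i\operatorname{sign}z_i\ge\lambda$ whenever $z_i\ne0$;
- $q_j-q_i\ge\vartheta$ whenever $i,j$ are neighbors and $z_j>z_i$.

This set is nonempty. Indeed, let $r_i\le L$ be the largest number of edges of a path that ends at $i$ and along which $|z|$ strictly increases. Then $q_i=(\lambda+\vartheta r_i)\operatorname{sign}z_i$ satisfies all three conditions, since $\lambda\ge\vartheta$.

The sets $\mathcal B(z)$ are convex, compact, and uniformly bounded. The graph of $\mathcal B$ is closed, because each constraint is imposed on an open set of vectors $z$. A differential inclusion whose right-hand side is uniformly bounded, has a closed graph, and has nonempty convex values possesses a global absolutely continuous solution through every point [14, §7]. Hence there is a Lipschitz curve $y$ on $[s,T]$ with

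$$\dot y\in\mathcal B(z),\qquad z:=y-x,\qquad y(T)=x(T).$$

This curve stays inside the funnels. Whenever $y_j-y_i>\bar\eta\psi_{ij}$, we have $z_j>z_i$, so $y_j-y_i-\bar\eta\psi_{ij}$ has a nonnegative derivative almost everywhere on that set. This quantity is nonpositive at $T$, and so it is nonpositive throughout.

Next, suppose that $z_i(s)\ne0$, and let $t$ be the first zero of $z_i$ after $s$. The second condition defining $\mathcal B$, together with (16) and $\lambda\ge3K$, gives

$$|z_i(s)|\le|x_i(t)-x_i(s)|-\lambda(t-s)\le Z. \tag{17}$$

*Step 3: Comparison of energies.* Let $\Phi(\eta):=\int_0^\eta\mu_0(r)\,dr$ and

$$E(t,x):=\sum_{\{i,j\}}\psi_{ij}(t)\,\Phi\Big(\frac{x_j-x_i}{\psi_{ij}(t)}\Big).$$

The function $E(t,\cdot)$ is convex, with gradient $-u$. Along $x$, the term of one edge has the time derivative

$$w_{ij}(\dot x_j-\dot x_i)-\dot\psi_{ij}\,\Xi(\eta_{ij}),\qquad\Xi(\eta):=\eta\mu_0(\eta)-\Phi(\eta).$$

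Since $\Xi'(\eta)=\eta\mu_0'(\eta)$, we have $|\Xi(\tilde\eta)-\Xi(\eta)|\le|\mu_0(\tilde\eta)-\mu_0(\eta)|$.

Let $\tilde w_{ij}$ denote the edge terms of $y$. The contribution of one edge to $\frac d{dt}[E(t,y)-E(t,x)]$ is then at least

$$w_{ij}(\dot z_j-\dot z_i)+\Big[(\tilde w_{ij}-w_{ij})(\dot y_j-\dot y_i)-\vartheta|\tilde w_{ij}-w_{ij}|\Big].$$

The difference $\tilde w_{ij}-w_{ij}$ has the sign of $z_j-z_i$. So the bracket is nonnegative by the third condition defining $\mathcal B$.

Set $H:=E(t,y)-E(t,x)+\lambda\|z\|_1$. Since $\dot z_i=0$ almost everywhere on $\{z_i=0\}$, summing over the edges gives

$$\dot H\ge\sum_{i:\,z_i\ne0}b_i\dot z_i,\qquad b_i:=\lambda\operatorname{sign}z_i-u_i. \tag{18}$$

*Step 4: A pointwise bound.* If $z_i\ne0$, then

$$|\dot z_i-b_i|=|\dot y_i-\lambda\operatorname{sign}z_i-g_i|\le K,\qquad|b_i|\ge|a_i-K|.$$

Thus $b_i\dot z_i\ge|b_i|(|b_i|-K)$. We distinguish three cases.

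- If $a_i\le0$, then $|b_i|\ge K$, and this expression is nonnegative.
- If $0<a_i\le2K$, then $|b_i|\ge K-a_i$, and it is at least $-Ka_i\ge a_i(a_i-3K)$.
- If $a_i>2K$, then it is at least $(a_i-K)(a_i-2K)\ge a_i(a_i-3K)$.

Almost everywhere on $\{z_i=0\}$ we have $|u_i|=|\dot y_i-g_i|\le\lambda+K$. There $a_i\le2K$, and so $(a_i)_+(a_i-3K)\le0$. Consequently, (18) implies

$$\dot H\ge\sum_{i=1}^N(a_i)_+(a_i-3K)\quad\text{almost everywhere.} \tag{19}$$

Finally, $H(T)=0$, while convexity of $E$ and (17) give

$$-H(s)\le u(s)^\top z(s)-\lambda\|z(s)\|_1\le Z\sum_{i=1}^N\big(|u_i(s)|-\lambda\big)_+.$$

Integrating (19) over $[s,T]$ proves (11). ■
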